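# A circle-fitting approach to robust regression: minimax rates when the outliers ignore the covariate

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study nonparametric regression when each response is replaced, with a constant probability at most $\varepsilon<1$, by an outlier from an arbitrary unknown law that does not depend on the covariate. The regression function is $\beta$-Hölder on $[0,1]^d$ and the design density is bounded above and below. The noise is symmetric, independent of the covariate, of bounded scale, and otherwise unknown. For fixed $\varepsilon$, we show that every nonconstant curve can be estimated at the rate of clean data, even when the outliers are a majority. The method smooths $e^{\mathrm i\omega Y}$ and fits a circle to the result. When the clean proportion is known up to a constant factor, we find the sup-norm minimax rate in terms of $n$, $\varepsilon$, the oscillation of the curve and the size of departures from the model. For estimation up to an additive constant, with fixed $\varepsilon>0$ and no departures, the minimax integrated squared error is of order $n^{-2\beta/(4\beta+1)}$ if $d<2\beta+1$. Otherwise it is the clean rate, up to a logarithmic factor.

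**Keywords:** nonparametric regression; robust estimation; Bernstein polynomial; contamination; minimax rate

**Mathematics Subject Classification:** 62G08, 62G35, 62C20

## 1. Introduction

Nonparametric regression describes a response $Y$ as an unknown smooth function $\theta(X)$ of a covariate, plus noise. In practice some recorded responses have nothing to do with their covariate, for instance because an instrument failed or two files were wrongly linked. Robust regression aims to recover $\theta$ in spite of them.

The standard tool is Huber's M-estimator [1], localized with a kernel by Collomb and Härdle [2], Boente and Fraiman [3] and many others. Bernstein polynomials give an alternative to kernels on a compact interval; see Vitale [4], Babu et al. [5] and Slaoui and Jmaei [6]. Semmar et al. [7] combined the two ideas and concluded from simulations that their estimator keeps its accuracy however many outliers there are. Their theorems contain no contamination model. We ask whether any estimator has this property.

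Existing theory suggests that none does. If the outlier law may vary freely with the covariate, the curve is only partially identified (Horowitz and Manski [8]). In Huber's model with contamination level $\varepsilon$, the minimax squared error contains a term of order $\varepsilon^2$ (Du et al. [9], Gao [10]). Consistency returns when the outliers are additive and independent of the design (d'Orsi et al. [11]), or are shifted copies of a known noise law (Kotekal and Gao [12]). In linear models, the tails of an unbounded design also help (Diakonikolas et al. [13]).

The closest work concerns mixtures. Kitamura and Laage [14] showed, under conditions on transforms of the error laws, that variation in the covariate identifies nonparametric mixtures of regressions. They also gave an estimator with a polynomial rate. Our model is such a mixture with one constant component, and the principle of identification through covariate variation is theirs. Werner et al. [15] obtained the classical sup-norm rate when the contaminating component is known. We know of no minimax theory for the case in which the noise law and the outlier law are both unknown.

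In this paper we give that theory for outliers that ignore the covariate, exactly or approximately. We assume a Hölder curve, a design density bounded above and below, and symmetric noise of bounded scale that is independent of the covariate. There are three conclusions.

1. At a nonconstant curve, a fixed proportion $\varepsilon<1$ of such outliers does not change the rate. For a twice differentiable curve and a Lipschitz design density on $[0,1]$, a Bernstein estimator has integrated squared error $O(n^{-4/5})$ and, with undersmoothing, a centered normal limit.
2. If the clean proportion is known up to a constant factor, Huber's error $\varepsilon$ is replaced by an explicit quantity. It depends on the oscillation of the curve and on how far the outlier law varies with the covariate. We prove matching upper and lower bounds.
3. Under the same condition, the curve can be estimated up to an additive constant uniformly over the whole Hölder ball. Integrated squared error then involves a new exponent, $2\beta/(4\beta+1)$, which does not depend on the dimension.

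The estimators rest on the fact that $\mathbb E(e^{\mathrm i\omega Y}\mid X=x)$ moves on a circle. The outlier law affects only its center, and $\omega\theta(x)$ is the angle. Our simplest estimator uses the algebraic circle fit of Kåsa [16]. Removing an offset from a phase signal by such a fit is familiar in interferometry (Heydemann [17]). The sharp rates need a finer fit, which we introduce.

Section 2 presents the model and the estimators. Section 3 states the assumptions and results, Section 4 specializes them to the setting of [7], and Section 5 concludes. The proofs are in the Appendix.

## 2. Robust estimation by circle fitting

Let $(X_1,Y_1),\dots,(X_n,Y_n)$ be independent copies of $(X,Y)$, where $X$ has density $f$ on $[0,1]^d$. The ideal conditional law of $Y$ given $X=x$ is

$$P^0_x=p\,\mathrm{Law}(\theta(x)+\xi)+(1-p)\,Q. \tag{2.1}$$

The curve $\theta$, the clean proportion $p\ge1-\varepsilon$, the law of the noise $\xi$ and the outlier law $Q$ are all unknown. Nothing is assumed about $Q$.

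We fix a smoothness $\beta>0$ and a constant $M\ge4$. A parameter $\gamma\ge0$ will measure departures from (2.1). We use the following notation:

$$\alpha=1-\varepsilon,\qquad N=n\alpha^2,\qquad r_N=\Big(\frac{\log N}{N}\Big)^{\frac{\beta}{2\beta+d}},\qquad \Delta=r_N+\gamma,\qquad \omega=\frac1{100M}.$$

Also $\operatorname{osc}\theta=\sup\theta-\inf\theta$, and $|\theta|_\nu=\inf_{a\in\mathbb R}\|\theta-a\|_\nu$ for $\nu\in\{2,\infty\}$. Arguments lie in $(-\pi,\pi]$. Any quantity left undefined, such as an empty average or the solution of a singular system, is set to zero.

For symmetric noise, the mean of $e^{\mathrm i\omega Y}$ under $P_x^0$ is

$$z(x)=c+Ae^{\mathrm i\omega\theta(x)},\qquad A=p\,\mathbb E\cos(\omega\xi),\qquad c=(1-p)\int e^{\mathrm i\omega y}\,Q(dy). \tag{2.2}$$

**The Bernstein estimator.** For $d=1$ and $m\ge2$, put

$$K_x(u)=m\sum_{l=0}^{m-1}\mathbb I_{\{l/m<u\le(l+1)/m\}}\binom{m-1}{l}x^l(1-x)^{m-1-l},\qquad \widehat z(x)=\frac{\sum_ie^{\mathrm i\omega Y_i}K_x(X_i)}{\sum_iK_x(X_i)}.$$

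This is the smoother of [6, 7], applied to $e^{\mathrm i\omega Y}$. Define

$$(\widehat c,\widehat a)=\arg\min_{c'\in\mathbb C,\,a'\in\mathbb R}\int_0^1\big(|\widehat z|^2-2\operatorname{Re}(\overline{c'}\,\widehat z)-a'\big)^2dx,\qquad \widehat\theta^B=\frac{\arg(\widehat z-\widehat c)}{\omega}. \tag{2.3}$$

**The minimax estimators.** When $\theta$ varies little, the arc is short and its curvature must be estimated more carefully. For any $d$ and $\beta$, split the sample into halves and proceed as follows.

*Step 1.* Partition $[0,1]^d$ into cubes of side $h=1/\lceil r_N^{-1/\beta}\rceil$. On each cube, let $\widehat z$ be the least squares polynomial of degree $\lceil\beta\rceil-1$ fitted to the values $e^{\mathrm i\omega Y_i}$ of the first half.

*Step 2.* Given $s>0$ and a point $x_0$ of the grid $\mathcal G=\{0,1/\lceil N\rceil,\dots,1\}^d$, put

$$o=\widehat z(x_0),\qquad \widehat\zeta=\frac{\widehat z-o}{s},\qquad S_j=\Big\{x:\ |\operatorname{Im}\widehat\zeta(x)-j|\le\tfrac1{20}\Big\},\quad j=-1,0,1.$$

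Let $v=\min_j\operatorname{vol}(S_j)$. Let $U_j$ and $V_j$ be the averages of $(e^{\mathrm i\omega Y_i}-o)/s$ and of $|\widehat\zeta(X_i)|^2$ over the observations of the second half with $X_i\in S_j$. Solve the three linear equations

$$\operatorname{Re}U_j+\widehat a+\widehat b\operatorname{Im}U_j+\tfrac12\widehat k\,V_j=0,\qquad j=-1,0,1. \tag{2.4}$$

*Step 3, for the curve.* Let $s$ be one quarter of the range of $\operatorname{Im}\widehat z$ on $\mathcal G$. Let $x_0$ be a grid point at which $\operatorname{Im}\widehat z$ is closest to its midrange. Set

$$\widehat\theta=\omega^{-1}\arg\big(1+\mathrm i\widehat b+\widehat k\,\widehat\zeta\big). \tag{2.5}$$

*Step 3, for the curve up to a constant.* Let $C_0$ be the constant of Lemma A.2. Among $x_0\in\mathcal G$ and $s\in\{M\alpha2^{-l}:l\ge0\}$ with $s\ge100C_0\alpha\Delta$, minimize

$$\eta(x_0,s)=\frac{(Nv)^{-1/2}+\gamma}{(s/\alpha)^2}+\frac{\Delta}{s/\alpha}.$$

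Let $\widetilde c$ be the projection of $o-s(1+\mathrm i\widehat b)/\widehat k$ on the convex set

$$\mathcal K=\big\{c':\ |c'|\le\varepsilon,\ \ \operatorname{Re}(\widehat z(x)-c')\ge\alpha/4\ \text{ and }\ |\widehat z(x)-c'|\le2M\alpha\ \text{ for all }x\big\},$$

and set

$$\widetilde\theta=\omega^{-1}\arg(\widehat z-\widetilde c). \tag{2.6}$$

**Remark 2.1.** *No fixed loss of the kind used in [7] can replace these steps. Let $p<1$, and let $\rho$ be bounded with a bounded derivative. Suppose that $\theta(x)$ minimizes $\mathbb E(\rho(Y-t)\mid X=x)$ whenever $Q$ is a point mass $\delta_y$. Then $p\,\mathbb E\rho'(\xi)+(1-p)\rho'(y-\theta(x))=0$ for all $y$. Hence $\rho'$ is constant, and so is $\rho$.*

## 3. Assumptions and main results

The letters $C$ and $\kappa$ denote large and small positive constants. These, and the constants implied by $\lesssim$ and $\asymp$, depend only on $(\beta,d,M)$ unless stated otherwise.

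**H1:** The partial derivatives of $\theta$ of orders $0,\dots,\lceil\beta\rceil-1$ are bounded by $M$. Those of the highest order are Hölder with exponent $\beta-\lceil\beta\rceil+1$ and constant $M$.

**H2:** The noise $\xi$ is symmetric about zero and $\mathbb P(|\xi|\le M)\ge3/4$.

**H3:** $1/M\le f\le M$.

**H4:** $\alpha\le p\le\min(1,M\alpha)$.

**H5:** For every $x$, the conditional law of $Y$ given $X=x$ is within $\alpha\gamma$ of $P_x^0$ in total variation.

Assumptions (**H1**) and (**H3**) are standard. Assumption (**H2**) requires neither a density nor a moment. When $\varepsilon\le1-1/M$, (**H4**) says only that the outlier proportion is at most $\varepsilon$. Assumption (**H5**) allows the outlier law, the outlier proportion and the noise law to depend on $x$ to a limited extent. Together they give

$$|\omega\theta|\le\tfrac1{100},\qquad 0.49\,\alpha\le A\le M\alpha,\qquad |c|\le\varepsilon. \tag{3.1}$$

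We begin with a fixed curve.

**Proposition 3.1.** *Let $d=1$, $\beta\le2$ and $\gamma=0$, and fix $\varepsilon<1$. Assume (**H1**)–(**H5**), with $f$ Lipschitz and $\theta$ nonconstant.*

*i) There is a constant $K$, not depending on $p$, $Q$ or the noise law, such that*

$$\mathbb E\|\widehat\theta^B-\theta\|_2^2\le K\big(m^{-\beta}+m^{1/2}/n\big).$$

*For $m\asymp n^{2/(2\beta+1)}$ this is the clean rate $n^{-2\beta/(2\beta+1)}$.*

*ii) If $x\in(0,1)$, $nm^{-\beta-1/2}\to0$ and $m/n^2\to0$, then*

$$n^{1/2}m^{-1/4}\big(\widehat\theta^B(x)-\theta(x)\big)\xrightarrow{\mathcal D}\mathcal N\left(0,\ \frac{\operatorname{Var}[\sin\omega(Y-\theta(x))\mid X=x]}{A^2\omega^2f(x)\sqrt{4\pi x(1-x)}}\right).$$

In several dimensions, it suffices that the outliers ignore one covariate.

**Proposition 3.2.** *Write $x=(x_1,w)$ and fix $\varepsilon<1$. Suppose that (2.1) holds exactly, except that $p$, $Q$ and the noise law may depend on $w$. Assume (**H1**)–(**H4**) for every $w$, that $A(w)$ and $c(w)$ are $\beta$-Hölder, and that $\theta(\cdot,w)$ is nonconstant for every $w$. Apply (2.3) on each line $w=\mathrm{const}$ to the function $\widehat z$ of Step 1. The resulting estimator has expected sup-norm error $O((\log n/n)^{\beta/(2\beta+d)})$.*

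We turn to uniform results, in which $\varepsilon$, $\gamma$ and the oscillation may all depend on $n$. Put

$$R(\delta)=\inf_T\sup_{\operatorname{osc}\theta\ge\delta}\big(\mathbb E\|T-\theta\|_\infty^2\big)^{1/2},\qquad R^\circ_\nu=\inf_T\sup\big(\mathbb E|T-\theta|_\nu^2\big)^{1/2}.$$

The infima are over all estimators. The suprema are over all curves and laws satisfying (**H1**)–(**H5**).

**Theorem 3.1.** *There are constants $K_0,\kappa_0>0$ such that the following holds for all $\varepsilon\in[0,1)$, $N\ge K_0$, $\gamma\le\kappa_0$ and $0<\delta\le1$.*

*i) If $\delta\ge K_0\Delta$, then*

$$R(\delta)\asymp r_N+\gamma+\min\left\{\varepsilon,\ \frac1{\sqrt{N\delta^{2+d/\beta}}}+\frac\gamma\delta\right\}. \tag{3.2}$$

*The estimator $\omega^{-1}\arg\widehat z$ attains the bound with the first term of the minimum. The estimator (2.5), which uses neither $\delta$ nor $\gamma$, attains it with the second.*

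*ii) If $\delta\le\kappa_0\Delta$, then $R(\delta)\asymp r_N+\gamma+\varepsilon$.*

Thus Huber's error $\varepsilon$ is caused by nearly constant curves and by departures from (2.1). For fixed $\delta$ and $\gamma=0$, the rate is that of $n(1-\varepsilon)^2$ clean observations. In particular, consistency holds as soon as $1-\varepsilon\gg n^{-1/2}$.

The next theorem needs no lower bound on the oscillation.

**Theorem 3.2.** *For all $\varepsilon\in(0,1)$, $N\ge K_0$ and $\gamma\le\kappa_0$,*

$$R_\infty^\circ\asymp r_N+\gamma+\sqrt{\varepsilon\gamma}+\varepsilon\,(N\varepsilon^2)^{-\frac{\beta}{4\beta+d}}, \tag{3.3}$$

$$R_2^\circ\lesssim r_N+\gamma+\sqrt{\varepsilon\gamma}+\varepsilon\,(N\varepsilon^2)^{-\frac{\beta}{4\beta+1}}. \tag{3.4}$$

*The reverse of (3.4) holds with $N^{-\beta/(2\beta+d)}$ in place of $r_N$. The estimator (2.6) attains both upper bounds.*

**Corollary 3.1.** *Fix $\varepsilon\in(0,1)$, let $\gamma=0$, and allow constants to depend on $\varepsilon$. If $d<2\beta+1$, then $(R_2^\circ)^2\asymp n^{-2\beta/(4\beta+1)}$. If $d\ge2\beta+1$, then $(R_2^\circ)^2$ is of order $n^{-2\beta/(2\beta+d)}$ up to a logarithmic factor.*

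The corollary follows by comparing exponents. The dimension is absent from the last term of (3.4) for the following reason. Two points do not determine a circle, so the hardest curves stay at two levels $\pm\delta$. All information about their scale comes from the transition layer, whose volume is of order $\delta^{1/\beta}$ in every dimension.

## 4. The twice differentiable case

Take $d=1$ and $\beta=2$, as in [7], with $\gamma=0$ and a fixed $\varepsilon\in(0,1)$. Table 1 collects the results, with constants allowed to depend on $\varepsilon$. The first line is an upper bound for $\widehat\theta^B$, and the others are minimax rates.

**Table 1.** Rates with a fixed proportion of outliers.

| Curves | Loss | Rate |
|---|---|---|
| One nonconstant curve, $f$ Lipschitz | integrated squared | $n^{-4/5}$ |
| $\operatorname{osc}\theta\ge\delta$, with $C(\log n/n)^{2/5}\le\delta\le1$ | sup-norm | $(\log n/n)^{2/5}+n^{-1/2}\delta^{-5/4}$ |
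| $\operatorname{osc}\theta\ge\delta$, with $\delta\le\kappa(\log n/n)^{2/5}$ | sup-norm | $1$ |
| All curves, up to an additive constant | integrated squared | $n^{-4/9}$ |

In particular, the clean sup-norm rate holds exactly when $\delta\gtrsim n^{-2/25}(\log n)^{-8/25}$.

## 5. Conclusions

Under (**H1**)–(**H5**) with $\gamma=0$, an estimator can keep the clean rate at every nonconstant curve, whatever fixed proportion below one of the responses are outliers. A fixed local loss cannot do so, but comparing conditional laws at different values of the covariate can. Theorems 3.1 and 3.2 measure how this gain is lost as the curve flattens or the outliers begin to follow the covariate.

We have not removed the logarithm in (3.4) or optimized the frequency $\omega$, and we report no numerical experiments. Sharp rates for an outlier proportion that varies freely with $x$ remain to be found.

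## A. Appendix

We often use the following inequality. If $u\ne0$ and $|\arg u|\le1$, then

$$|\arg u'-\arg u|\le C\min\{1,\ |u'-u|/|u|\}\qquad\text{for all }u'\in\mathbb C. \tag{A.1}$$

It follows from the smoothness of $\arg$ when $|u'-u|\le|u|/2$, and from its boundedness otherwise.

### A.1. Proofs of Propositions 3.1 and 3.2

**Lemma A.1.** *Fix $\alpha>0$. Let $\theta$ range over a compact subset of $C[0,1]$ containing no constant function, and let $z$ satisfy (2.2) and (3.1). There is a constant $K$ such that, for every measurable $\widehat z$ with $|\widehat z|\le2$, the fit (2.3) satisfies*

$$|\widehat\theta^B(x)-\theta(x)|\le K\big(|\widehat z(x)-z(x)|+\|\widehat z-z\|_2\big).$$

*Proof.* The fit is the linear regression of $|\widehat z|^2$ on $(1,\operatorname{Re}\widehat z,\operatorname{Im}\widehat z)$. At $\widehat z=z$ it has zero residual and returns $c$. The Gram matrix at $z$ is invertible, because a nondegenerate arc lies on no line. By compactness, its inverse is uniformly bounded.

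The entries of the normal equations are integrals of polynomials in $\operatorname{Re}\widehat z$ and $\operatorname{Im}\widehat z$, so they are Lipschitz for the $L^2$ norm. Hence $|\widehat c-c|\le K\|\widehat z-z\|_2$ when $\|\widehat z-z\|_2\le1/K$, and (A.1) gives the claim. Otherwise the claim follows from the boundedness of $\widehat\theta^B-\theta$. □

*Proof of Proposition 3.1.* Put

$$f_n(x)=\frac1n\sum_iK_x(X_i),\qquad D_n(x)=\frac1n\sum_i\big(e^{\mathrm i\omega Y_i}-z(x)\big)K_x(X_i).$$

Then

$$(\widehat z-z)\,\mathbb Ef_n=D_n-(\widehat z-z)(f_n-\mathbb Ef_n), \tag{A.2}$$

where $\mathbb Ef_n\ge1/M$ and $|\widehat z-z|\le2$.

The function $K_x$ is the density of $(B+U)/m$, where $B$ is binomial $(m-1,x)$ and $U$ is an independent uniform variable on $[0,1]$. So $|\int(u-x)K_x\,du|\le1/m$ and $\int(u-x)^2K_x\,du\le1/m$. By (**H1**) and the Lipschitz property of $f$, we get $\mathbb ED_n=O(m^{-\beta/2})$ uniformly in $x$.

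The bound on the largest binomial probability gives $\int K_x^2\le\|K_x\|_\infty\le C\sqrt{m/(x(1-x))}$. The integrated variances of $D_n$ and $f_n$ are therefore $O(\sqrt m/n)$. Now (A.2) and Lemma A.1 prove i).

For ii), expand the solution of the normal equations to first order. Then $\widehat c-c$ is $O_P(\|\widehat z-z\|_2^2)$ plus integrals of the real and imaginary parts of $\widehat z-z$ against fixed bounded functions. Substitute (A.2). Since $\int_0^1K_x(u)\,dx=1$, the part involving $D_n$ is an average of $n$ bounded independent variables, with mean $O(m^{-\beta/2})$. The other part is bounded by the Cauchy–Schwarz inequality. Thus

$$\widehat c-c=O_P\big(m^{-\beta/2}+n^{-1/2}+\sqrt m/n\big)=o_P(m^{1/4}n^{-1/2}).$$

At a fixed $x\in(0,1)$ we have $f_n(x)\to f(x)$ in probability. We also have $m^{-1/2}\int K_x^2\to\psi(x):=(4\pi x(1-x))^{-1/2}$ by [5], and $m^{-1/2}K_x^2\le C_xK_x$ concentrates at $x$.

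The summands of $n^{1/2}m^{-1/4}D_n(x)$ are $O(m^{1/4}n^{-1/2})=o(1)$, and the mean of their sum tends to zero. By Lindeberg's theorem, the sum converges in $\mathbb R^2$ to a centered normal vector with covariance $f(x)\psi(x)\operatorname{Cov}(e^{\mathrm i\omega Y}\mid X=x)$. The differential of $\arg$ at $Ae^{\mathrm i\omega\theta(x)}$ is $u\mapsto\operatorname{Im}(e^{-\mathrm i\omega\theta(x)}u)/A$. The delta method finishes the proof. □

From now on, $\widehat z$ is the estimator of Step 1. We take $N$ large and $\gamma$ small, so that $\Delta$ is as small as needed.

**Lemma A.2.** *There is a constant $C_0$ such that the event $\Omega=\{\|\widehat z-z\|_\infty\le C_0\alpha\Delta\}$ has probability at least $1-C/N$.*

*Proof.* On a given cube, use the monomials of the rescaled coordinates as a basis. The Gram matrix, divided by $nh^d$, has expectation at least $\kappa I$ by (**H3**). By Bernstein's inequality, it is at least $\kappa I/2$ and the cube contains at most $Cnh^d$ points, except with probability $Ce^{-\kappa nh^d}\le CN^{-2}$.

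The Hölder norm of $z-c$ is at most $C\alpha$. So $e^{\mathrm i\omega Y_i}$ is the sum of three terms: a Taylor polynomial of $z$, a function of $X_i$ bounded by $C\alpha(h^\beta+\gamma)$, and a conditionally centered variable bounded by $2$. The fit reproduces the first term. The second contributes at most $C\alpha\Delta$. By Hoeffding's inequality, the third contributes at most $C\sqrt{\log N/(nh^d)}\le C\alpha r_N$, except with probability $CN^{-2}$. There are at most $N$ cubes. □

*Proof of Proposition 3.2.* The function $z(x)=c(w)+A(w)e^{\mathrm i\omega\theta(x)}$ is $\beta$-Hölder and $\alpha$ is fixed. So the proof of Lemma A.2 applies, with constants depending on the Hölder norm. The curves $\theta(\cdot,w)$ form a compact set without constants. On $\Omega$, apply Lemma A.1 to each line. Outside $\Omega$ the error is bounded. □

### A.2. The three-band fit

Put $\zeta=(z-o)/s$ and $\vartheta=s/\alpha$, and define

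$$b=\frac{\operatorname{Im}(o-c)}{\operatorname{Re}(o-c)},\qquad k=\frac{s}{\operatorname{Re}(o-c)}.$$

On $\Omega$ we have $o-c=Ae^{\mathrm i\omega\theta(x_0)}+O(\alpha\Delta)$. Hence $\operatorname{Re}(o-c)\asymp\alpha$, $|b|\le1$ and $k\asymp\vartheta$. Expanding $|s\zeta+o-c|^2=A^2$ gives a real constant $a$ such that

$$\operatorname{Re}\zeta+a+b\operatorname{Im}\zeta+\tfrac12k|\zeta|^2=0\quad\text{on }[0,1]^d. \tag{A.3}$$

Moreover,

$$1+\mathrm ib+k\zeta=\frac{Ae^{\mathrm i\omega\theta}}{\operatorname{Re}(o-c)},\qquad c=o-\frac{s(1+\mathrm ib)}{k}. \tag{A.4}$$

Let $E_j$ be $U_j$ minus the corresponding average of $\zeta(X_i)$. Put $\mathcal E=\min(1,\max_j|E_j|)$, with $\mathcal E=1$ if some band contains no observation. Write $\mathbb E'$ for expectation given the first half of the sample.

**Lemma A.3.** *Let $(x_0,s)$ depend only on the first half. On $\Omega$, if $100C_0\alpha\Delta\le s\le M\alpha$, then*

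$$(\mathbb E'\mathcal E^2)^{1/2}\le C\,\frac{(Nv)^{-1/2}+\gamma}{\vartheta}. \tag{A.5}$$

*If in addition $\mathcal E\le1/25$, then (2.4) has a unique solution and*

$$|\widehat b-b|+|\widehat k-k|\le C(\mathcal E+\Delta). \tag{A.6}$$

*Proof.* The number $n_j$ of observations in $S_j$ is binomial with mean at least $\kappa nv$. Therefore $\mathbb P'(n_j=0)+\mathbb E'[n_j^{-1}\mathbb I_{\{n_j>0\}}]\le C/(nv)$. Given the design, $E_j$ has variance at most $1/(s^2n_j)$, and its mean is at most $2\alpha\gamma/s$ in modulus. Since $ns^2=N\vartheta^2$ and $s\le M$, this proves (A.5).

On $\Omega$ we have $|\widehat\zeta-\zeta|\le C_0\Delta/\vartheta\le1/100$. By (3.1), every chord of the arc satisfies

$$|\operatorname{Re}(z(x)-z(x_0))|\le\tan(1/100)\,|\operatorname{Im}(z(x)-z(x_0))|.$$

It follows that $|\operatorname{Re}\widehat\zeta|\le1/20$ on each band. So $V_0\le0.005$ and $0.9\le V_{\pm1}\le1.11$.

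If $\mathcal E\le1/25$, then $y_j=\operatorname{Im}U_j$ is within $1/10$ of $j$. The matrix with rows $(1,y_j,V_j)$ has bounded entries and determinant

$$(y_0-y_{-1})(V_1-V_0)+(y_1-y_0)(V_{-1}-V_0)\ge1.$$

Its inverse is therefore bounded. Average (A.3) over the observations in $S_j$ and subtract the result from (2.4). This shows that the matrix maps $(\widehat a-a,\widehat b-b,(\widehat k-k)/2)$ to a vector whose $j$th entry is at most $2|E_j|+Ck\Delta/\vartheta$ in absolute value. Since $k\asymp\vartheta$, (A.6) follows. □

**Lemma A.4.** *Let $J$ be an interval in the range of $\theta$, with midpoint $u_*$ and length $\delta\ge K\Delta$, where $K$ is a large constant. Suppose that*

$$|\theta(x_0)-u_*|\le\delta/10,\qquad A\omega\delta/10\le s\le A\omega\delta/3. \tag{A.7}$$

*Then $\vartheta\asymp\delta$ and $100C_0\alpha\Delta\le s\le M\alpha$. On $\Omega$,*

$$v\ge\inf_{u\in J}\operatorname{vol}\{|\theta-u|\le\delta/400\}.$$

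*Proof.* The claims on $s$ follow from (3.1) and $K\Delta\le\delta\le2M$. The map $u\mapsto\operatorname{Im}c+A\sin\omega u$ has slope between $0.99A\omega$ and $A\omega$ on $J$. Its value at $\theta(x_0)$ is within $s/100$ of $\operatorname{Im}o$. So it takes the value $\operatorname{Im}o+js$ at some $u_j$ within $0.35\,\delta$ of $\theta(x_0)$, and $u_j\in J$.

If $|\theta(x)-u_j|\le\delta/400$, then $|\operatorname{Im}\widehat\zeta(x)-j|\le1/40+1/100$. Hence $x\in S_j$. □

The next lemma says that a smooth curve cannot avoid its intermediate values. Put $d_\infty=d$ and $d_2=1$.

**Lemma A.5.** *Let $\theta$ satisfy (**H1**), let $\nu\in\{2,\infty\}$, and suppose that $\sigma=|\theta|_\nu>0$. The range of $\theta$ contains an interval $J$ of length $\delta\ge\kappa\sigma$ such that*

$$\delta^4\operatorname{vol}\{|\theta-u|\le\delta/400\}\ge\kappa\,\sigma^{4+d_\nu/\beta}\qquad\text{for all }u\in J.$$

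*For $\nu=\infty$, one may take $J$ to be the whole range.*

*Proof.* Consider $\theta$ on the cube, or on a segment parallel to an axis and crossing the cube. Suppose that its oscillation there is at most $D\le4M$. Then

$$|\theta(x)-\theta(x')|\le CD\big(|x-x'|/D^{1/\beta}\big)^{\min(\beta,1)}. \tag{A.8}$$

For $\beta\le1$ this is (**H1**). For $\beta>1$, take a subcube or subsegment of side $\ell=(D/4M)^{1/\beta}$ containing $x$. The Taylor polynomial at $x$ is within $CD$ of $\theta$ on it, and so has oscillation at most $CD$. By equivalence of norms on polynomials, its gradient at $x$ is at most $CD/\ell$. This proves (A.8).

For $\nu=\infty$, take $\delta=D=2\sigma$ and apply (A.8) around a point where $\theta=u$.

For $\nu=2$, let $\mu=\int\theta$. Under a product measure, the variance is at most the sum of the expected one-coordinate variances (the Efron–Stein inequality). So there is a coordinate direction for which $\int D(w)^2dw\ge\sigma^2/d$, where $D(w)$ is the oscillation of $\theta$ on the line indexed by $w\in[0,1]^{d-1}$.

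Put $\sigma_0=\sigma/\sqrt{2d}$ and $T_j=\{w:2^j\sigma_0\le D(w)<2^{j+1}\sigma_0\}$. Then $\sum_{j\ge0}4^{j+1}|T_j|\ge1$. Hence $|T_j|\ge8^{-j-1}$ for some $j$. Fix this $j$ and put $D_0=2^j\sigma_0$ and $L=(32d\,2^j)^{1/2}$.

By Chebyshev's inequality, the lines on which $|\theta-\mu|>LD_0$ throughout have measure at most $\sigma^2/(LD_0)^2=8^{-j}/16$. The remaining lines of $T_j$ have measure at least $8^{-j}/16$. On each of them, the range of $\theta$ has length at least $D_0$ and lies within $(L+2)D_0$ of $\mu$. It therefore contains one of at most $4(L+2)$ intervals $\mu+[l,l+1]D_0/2$, $l\in\mathbb Z$.

One such interval $J$, of length $\delta=D_0/2$, is thus covered on a set of lines of measure at least $\kappa8^{-j}/L\ge\kappa16^{-j}\ge\kappa(\sigma/\delta)^4$. By (A.8) with $D=2D_0$, each of these lines meets $\{|\theta-u|\le\delta/400\}$ in length at least $\kappa\delta^{1/\beta}\ge\kappa\sigma^{1/\beta}$. Fubini's theorem completes the proof. □

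### A.3. Upper bound in Theorem 3.1

All our estimators are bounded. So the complement of $\Omega$ contributes at most $CN^{-1/2}\le Cr_N$ to each risk, and we may work on $\Omega$.

We have $|\widehat z-Ae^{\mathrm i\omega\theta}|\le C_0\alpha\Delta+\varepsilon$. By (A.1), the estimator $\omega^{-1}\arg\widehat z$ has error at most $C(\Delta+\min\{1,\varepsilon/\alpha\})\le C(\Delta+\varepsilon)$.

Now let $\delta'=\operatorname{osc}\theta\ge\delta\ge K_0\Delta$. Every value of $\theta$ is within $CN^{-\min(\beta,1)}\le C\Delta$ of a value on $\mathcal G$. Also $\operatorname{Im}z$ is a function of $\theta$ with slope in $[0.99A\omega,A\omega]$. So, for $K_0$ large, the pair $(x_0,s)$ used in (2.5) satisfies (A.7) with $J$ the whole range. Lemmas A.4 and A.5 give $\vartheta\asymp\delta'$ and $v\ge\kappa\delta'^{\,d/\beta}$. Furthermore $\|\widehat\zeta\|_\infty\le11$.

If $\mathcal E\le1/25$, then (A.6) yields

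$$\big\|(1+\mathrm i\widehat b+\widehat k\widehat\zeta)-(1+\mathrm ib+k\zeta)\big\|_\infty\le C(\mathcal E+\Delta).$$

By (A.4) and (A.1), $\|\widehat\theta-\theta\|_\infty\le C(\mathcal E+\Delta)$. The last inequality is trivial if $\mathcal E>1/25$. Finally, (A.5) and $\delta'\ge\delta$ give

$$\big(\mathbb E'\|\widehat\theta-\theta\|_\infty^2\big)^{1/2}\le C\Big(\Delta+(N\delta^{2+d/\beta})^{-1/2}+\gamma/\delta\Big).\qquad\square$$

### A.4. Upper bounds in Theorem 3.2

Work on $\Omega$, and let $\eta$ be the minimum found in Step 3. By (3.1), $c\in\mathcal K$. The diameter of $\mathcal K$ is at most $\min(2\varepsilon,4M\alpha)\le C\alpha\varepsilon$.

Suppose that $(\mathcal E+\Delta)/\vartheta$ is below a small constant. Then $\mathcal E\le1/25$, and (A.6) gives $\widehat k\ge k/2$. By (A.4),

$$\big|o-s(1+\mathrm i\widehat b)/\widehat k-c\big|\le Cs(\mathcal E+\Delta)/k^2\le C\alpha(\mathcal E+\Delta)/\vartheta.$$

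Projection on $\mathcal K$ does not increase the distance to $c$. In the opposite case we use the diameter. In both cases $|\widetilde c-c|\le C\alpha\min\{\varepsilon,(\mathcal E+\Delta)/\vartheta\}$. By (A.5),

$$\big(\mathbb E'|\widetilde c-c|^2\big)^{1/2}\le C\alpha\min(\varepsilon,\eta). \tag{A.9}$$

Since $\widetilde c\in\mathcal K$, we have $\operatorname{Re}(z-\widetilde c)\ge\alpha/5$. So replacing $\widehat z$ by $z$ in (2.6) changes $\widetilde\theta$ by at most $C\Delta$. After this replacement, $\widetilde\theta-\theta$ becomes $F\circ\theta$, where

$$F(u)=\omega^{-1}\arg\big(Ae^{\mathrm i\omega u}+c-\widetilde c\big)-u,\qquad F'(u)=-\operatorname{Re}\frac{c-\widetilde c}{Ae^{\mathrm i\omega u}+c-\widetilde c}.$$

The range of $\theta$ is an interval, and $|F'|\le5|\widetilde c-c|/\alpha$ on it. With $\sigma=|\theta|_\nu$, (A.9) gives

$$\big(\mathbb E'|\widetilde\theta-\theta|_\nu^2\big)^{1/2}\le C\big(\Delta+\sigma\min(\varepsilon,\eta)\big). \tag{A.10}$$

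If $\sigma$ is at most a large constant times $\Delta$, we are done. Otherwise, take the interval $J$ of Lemma A.5. Some grid point and some dyadic value of $s$ satisfy (A.7). By Lemma A.4 this pair takes part in the minimization, and it has $\vartheta\ge\kappa\sigma$ and $v\vartheta^4\ge\kappa\sigma^{4+d_\nu/\beta}$. Hence

$$\eta\le C\Big((N\sigma^{4+d_\nu/\beta})^{-1/2}+\gamma/\sigma^2+\Delta/\sigma\Big).$$

The right side of (A.10) is therefore at most a constant times

$$\Delta+\min\{\varepsilon\sigma,\ \gamma/\sigma\}+\min\big\{\varepsilon\sigma,\ N^{-1/2}\sigma^{-1-d_\nu/(2\beta)}\big\}.$$

Each minimum is largest where its two terms are equal. The two maximal values are $\sqrt{\varepsilon\gamma}$ and $\varepsilon(N\varepsilon^2)^{-\beta/(4\beta+d_\nu)}$. □

### A.5. Lower bounds in Theorems 3.1 and 3.2

Let $X$ be uniform. Let $g$ be the standard Cauchy density, $\mathcal U_u$ the uniform law on $[-u,u]$, and $g_u=g*\mathcal U_u$. Since $M\ge4$, both $g$ and $g_u$ with $u\le1$ satisfy (**H2**). For bounded $u$ and $j\le4$,

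$$g(y-u)\ge\kappa g(y),\qquad |g^{(j)}(y-u)|\le Cg(y). \tag{A.11}$$

A *reference model* is a model (2.1) with $p=\alpha$, outlier density $g$, and noise density $g$ or $g_u$. Its conditional density is at least $\kappa g$. Suppose that the conditional density of a second model differs from it by at most $\alpha W(x)g(y)$. Bounding the Kullback–Leibler divergence by $\chi^2$, we get

$$\mathrm{KL}\le CN\|W\|_2^2 \tag{A.12}$$

for the whole sample.

If $N\|W\|_2^2\le C$, Le Cam's two-point bound [18, Chapter 2] shows that the minimax risk is at least $\kappa$ times the distance between the two curves. The same holds if $\|W\|_\infty\le\gamma$, because by (**H5**) a single law is then compatible with both curves.

Fix a smooth function $\chi$ supported inside $(0,1)^d$, with $0\le\chi\le1$ and maximum $1$. For small $\delta$, put $\ell=K_1\delta^{1/\beta}\le1$, with $K_1$ so large that the rescaled curves below satisfy (**H1**). It suffices to obtain each term of the rates separately.

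**(a) The terms $r_N$ and $\gamma$.** For two reference models with noise $g$ and curves $\theta,\theta'$, we may take $W=C|\theta-\theta'|$. The pair $\delta x_1$ and $(\delta+\kappa\gamma)x_1$ gives the lower bound $\kappa\gamma$.

Let $\chi_j$ be $\chi$ rescaled to the $j$th cube of side $h$. The $h^{-d}$ curves $\delta x_1+\kappa r_N\chi_j$ have oscillation at least $\delta$ and are $\kappa r_N$ apart in $|\cdot|_\infty$. Their divergences are at most $C\kappa^2\log N$. Fano's inequality gives a lower bound of order $r_N$. For Theorem 3.2, take $\delta=0$ in these constructions.

For $|\cdot|_2$, use all sign combinations of mean-zero bumps of width of order $N^{-1/(2\beta+d)}$ and height $\kappa N^{-\beta/(2\beta+d)}$. Changing one sign has bounded divergence by (A.12). Assouad's lemma [18] gives a lower bound of order $N^{-\beta/(2\beta+d)}$.

**(b) A shift of the curve.** Let $\varepsilon>0$. Take the reference model with noise $g$ and a curve $\theta_0$. For $0<t\le\kappa\varepsilon$, compare it with the model having the same $p$ and noise, curve $\theta_0+t$, and outlier density $q_1$ defined by

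$$\varepsilon q_1(y)=\varepsilon g(y)+\alpha\big(g(y)-g(y-t)\big).$$

By (A.11), $q_1$ is a probability density. The conditional densities differ by

$$\alpha\big[g(y-t-\theta_0)-g(y-t)-g(y-\theta_0)+g(y)\big],$$

so we may take $W=Ct|\theta_0|$.

Choose $\theta_0=\delta\chi(x/\ell)$, or $\theta_0=\delta x_1$ if $\delta$ is too large for $\ell\le1$. Then $\operatorname{osc}\theta_0=\delta$, $\|W\|_2^2\le Ct^2\delta^{2+d/\beta}$ and $\|W\|_\infty\le Ct\delta$. The two choices

$$t=\kappa\min\{\varepsilon,(N\delta^{2+d/\beta})^{-1/2}\},\qquad t=\kappa\min\{\varepsilon,\gamma/\delta\}$$

complete the proof of Theorem 3.1 i).

**(c) Nearly constant curves.** In (b), take $\theta_0=0$ and $t=\kappa\varepsilon$. The two models then have the same law $P$. If $\delta\le\kappa_0\Delta$, then $\delta\le2\kappa_0\gamma$ or $\delta\le2\kappa_0r_N$.

In the first case, add $\delta x_1$ to both curves. This changes the conditional laws by at most $C\alpha\delta\le\alpha\gamma$. So $P$ is compatible with two curves of oscillation $\delta$ at distance $t$.

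In the second case, add $2\kappa_0r_N\chi_j$ to either curve, with $j$ chosen uniformly. Let $L_j$ be the likelihood ratio of the resulting sample with respect to $P^n$. The bumps have disjoint supports, so $\mathbb E_PL_jL_l=1$ for $j\ne l$. Also

$$\mathbb E_PL_j^2\le\exp(C\kappa_0^2Nr_N^2h^d)\le N^{C\kappa_0^2}.$$

Each of the two mixtures thus has $\chi^2$ divergence at most $h^dN^{C\kappa_0^2}$ from $P^n$. This is arbitrarily small for small $\kappa_0$ and large $N$. The value of the curve at the origin is $0$ in one family and $t$ in the other.

In both cases $R(\delta)\ge\kappa\varepsilon$. This proves Theorem 3.1 ii).

**(d) A change of scale.** Let $|\theta_0|\le\delta\le1$, $t=\kappa\varepsilon$ and $\lambda=1-t$. Take the reference model with curve $\theta_0$ and noise $g_{\lambda\delta}$. The second model has curve $\lambda\theta_0$, noise $g_\delta$ and clean proportion $p_1=\alpha/\lambda$. Put

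$$H(u,y)=\alpha\big[g_{\lambda\delta}(y-u)-\lambda^{-1}g_\delta(y-\lambda u)\big].$$

For any smooth density $\phi$, we have $\phi(y-u)-\phi(y+u)=-2u(\phi*\mathcal U_u)'(y)$. Therefore

$$H(\delta,\cdot)-H(-\delta,\cdot)=-2\alpha\delta\,(g*\mathcal U_{\lambda\delta}*\mathcal U_\delta)'+2\alpha\delta\,(g*\mathcal U_\delta*\mathcal U_{\lambda\delta})'=0.$$

The function $H$ vanishes when $\lambda=1$. Differentiating in $\lambda$ and using (A.11) gives $|H|+|\partial_u^2H|\le C\alpha tg$ for $|u|\le\delta$.

Define the second outlier density by $(1-p_1)q_1=\varepsilon g+H(\delta,\cdot)$. The right side is positive and has integral $1-p_1$. So $q_1$ is a density and $p_1$ satisfies (**H4**).

The conditional densities differ by $H(\theta_0(x),y)-H(\delta,y)$. As a function of $\theta_0(x)$, this vanishes at $\pm\delta$. By the error bound for linear interpolation, we may take

$$W=Ct\,(\delta^2-\theta_0^2).$$

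For $\nu=\infty$, let $\theta_0=\delta(2\chi(x/\ell)-1)$. For $\nu=2$, let $\theta_0=\delta\chi_*((x_1-\frac12)/\ell)$, where $\chi_*$ is smooth, odd, nondecreasing and equal to $1$ on $[1/4,\infty)$. In each case $\theta_0=\pm\delta$ outside a set of volume at most $\ell^{d_\nu}$. Hence

$$|\theta_0-\lambda\theta_0|_\nu\ge t\delta/2,\qquad \|W\|_2^2\le Ct^2\delta^{4+d_\nu/\beta},\qquad \|W\|_\infty\le Ct\delta^2.$$

If $N\varepsilon^2\ge1$, the choice $\delta=\kappa(N\varepsilon^2)^{-\beta/(4\beta+d_\nu)}$ gives the last term of (3.3) and of (3.4). If $N\varepsilon^2<1$, that term is at most $N^{-1/2}$ and is covered by (a).

If $\gamma\le\varepsilon$, the choice $\delta=\kappa\sqrt{\gamma/\varepsilon}$ gives the term $\sqrt{\varepsilon\gamma}$. If $\gamma>\varepsilon$, that term is at most $\gamma$ and is again covered by (a). This completes the proof of Theorem 3.2. □
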